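# Exact Convergence Rates of Semialgebraic Averaged Iterations with a Fixed Point, with an Application to an Alternating Direction Method for Convex Quadratic Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

The exact order of convergence is determined for semialgebraic averaged maps on finite-dimensional spaces that have a fixed point. Every orbit either converges linearly, or has error of exact order $k^{-\alpha}$ and residual of exact order $k^{-1-\alpha}$, where $\alpha$ belongs to a finite set of positive rationals. In particular, every orbit has finite length and its residual is $o(1/k)$. The constants depend on the map and on the initial point. The result applies to the alternating direction method of Mu and Zhang for convex quadratic second-order cone programming with bounded constraints, whenever a KKT point exists. For problems with $N$ cones we prove that $\alpha\ge 1/(2^{N+1}-2)$, and examples show that this value is attained for every $N$.

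## 1. Introduction

We study the convex quadratic second-order cone programming (CQSOCP) problem with bounded constraints,

$$\min\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in K,\quad x\in\Omega. \tag{1}$$

Here $Q$ is symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$, and $\Omega=\{x: l\le x\le u\}$. The cone $K=K^{n_1}\times\dots\times K^{n_N}$ is a product of $N\ge1$ second-order cones $K^{n_i}=\{(\bar x,x_0)\in\mathbb R^{n_i-1}\times\mathbb R:\|\bar x\|\le x_0\}$.

Mu and Zhang [1], adapting the approach of [2], proposed an alternating direction method (ADM) for (1) that needs only the projections onto $K$ and $\Omega$. They proved convergence when a KKT point exists, and they stop the method when successive iterates are close. This leaves two questions: how fast does the method converge, and what does a small step say about the error?

Methods of this kind are iterations of averaged maps [3, 4], so their residual is $o(k^{-1/2})$ [5]. The exponent $1/2$ cannot be improved in infinite dimension [5], or when the instance may depend on the number of iterations [6, 7]. Halpern-type modifications reach the order $1/k$ [8, 9]. Linear convergence holds under regularity conditions such as calmness or strict complementarity [10–12], and slow behavior on semidefinite programs is studied in [13].

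Without such conditions, the closest general result is due to Borwein, Li, and Tam [14]. A Hölder error bound with exponent $\gamma\in(0,1)$, which semialgebraic maps always have, gives an error $O(k^{-\gamma/(2(1-\gamma))})$. This is only an upper bound, and it does not imply finite length when $\gamma$ is small. Exact orders are known for some special alternating projection problems [15].

More is known when there is an objective function that decreases. The Łojasiewicz gradient inequality then gives finite length [16], and this covers versions of the ADM with a smooth block [17]. Analytic gradient flows have finitely many characteristic exponents [18], and convex subgradient flows with an equilibrium have speed $O(1/t)$ [19]. A general averaged map comes with no such function, and its orbits can rotate.

In this paper we obtain conclusions of all three kinds for semialgebraic averaged maps with a fixed point (Theorem 8). The resulting rates are two-sided, and they double the exponent of [14] for these maps. The main tool is an inequality between the circulation and the dissipation of the residual on triples of points. It is related to angle-boundedness [20], which need not hold here. The idea of characteristic exponents comes from [18], although our proof of their existence uses monotonicity instead of a gradient structure. We then determine the worst exponent of the ADM on problems (1) that have a KKT point (Theorems 9 and 10).

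We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$. The letter $C$ denotes positive constants that may change from line to line.

## 2. Semialgebraic Sets and the Error Bound on Second-Order Cones

A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities with real coefficients. A map is semialgebraic if its graph is. We use the following standard facts.

**Lemma 1** (see [21, 22]).

*(a) A set defined from semialgebraic sets by a first-order formula is semialgebraic.*

*(b) Every semialgebraic family of nonempty sets has a semialgebraic selection.*

*(c) Given finitely many semialgebraic functions of $t\in(0,1)$, there is an integer $q\ge1$ such that, for small $\xi=t^{1/q}$, each function is either zero or an integer power of $\xi$ times an analytic function of $\xi$ that is nonzero at $0$.*

*(d) For a semialgebraic family of functions defined on subsets of $(0,\infty)$, there is an integer $n_0$ with the following property. For each member, at most $n_0$ points cut $(0,\infty)$ into open intervals on which that member is either nowhere defined, or continuous and monotone.*

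*(e) Let $F$ be a continuous semialgebraic map on a closed set $W$, with zero set $Z\ne\emptyset$. On each bounded subset of $W$, $\operatorname{dist}(v,Z)^q\le C\|F(v)\|$ for some $q,C>0$.*

By (a), the projections $P_K$ and $P_\Omega$ are semialgebraic. The next error bound is known. We include the short facial reduction proof of the form that we need.

**Lemma 2** (see [23, 24]). *Let $P$ be a polyhedron, let $L$ be an affine map, and suppose that $S=\{v\in P: Lv\in K\}$ is nonempty. On every bounded set,*

$$\operatorname{dist}(v,S)\le C\,\epsilon(v)^{2^{-N}},\qquad \epsilon(v)=\operatorname{dist}(v,P)+\operatorname{dist}(Lv,K). \tag{2}$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. After projecting onto $P$, we may assume that $v\in P$.

Suppose that $K$ contains a ball of radius $r>0$ about $L\bar v$ for some $\bar v\in P$. Then $(rv+\epsilon(v)\bar v)/(r+\epsilon(v))\in S$, which gives (2).

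Otherwise, separating $L(P)$ from the interior of $K$ gives a nonzero $\sigma\in K$ with $\langle\sigma,L\,\cdot\,\rangle\le0$ on $P$. Take a block $\sigma_i\neq0$ and let $x=P_K(Lv)$. Then $0\le\langle\sigma_i,x_i\rangle\le C\epsilon(v)$. If $\sigma_i$ is interior to $K^{n_i}$, then $\|x_i\|\le C\epsilon(v)$. If not, we may scale so that $\sigma_i=(-e,1)$ with $\|e\|=1$, and $x_i=(\bar x,x_0)$ satisfies $\|\bar x-x_0e\|^2\le2x_0\langle\sigma_i,x_i\rangle$.

In both cases $(Lv)_i$ is within $C\sqrt{\epsilon(v)}$ of the polyhedral face $K^{n_i}\cap\sigma_i^\perp$. Replacing the $i$th cone by this face does not change $S$. Add this constraint to $P$. By Hoffman's bound [25], $v$ is within $C\sqrt{\epsilon(v)}$ of the new polyhedron, and the induction hypothesis applies. □

## 3. The Alternating Direction Method as an Averaged Iteration

Problem (1) is split by introducing a copy $y\in\Omega$ of $x\in K$. With $\mathcal N_\Omega$ denoting the normal cone, the KKT system for $w=(x,y,\lambda,\mu)$ is

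$$\begin{gathered}x\in K,\quad \sigma:=Qx-A^T\lambda-\mu\in K,\quad \langle\sigma,x\rangle=0,\\ y\in\Omega,\quad -(c+\mu)\in\mathcal N_\Omega(y),\quad Ax=b,\quad x=y.\end{gathered} \tag{3}$$

Its solutions are the saddle points of the Lagrangian, so they form the product of a primal set and a dual set.

*3.1. The Method.* Fix $\beta_1,\beta_2>0$, $\gamma_1>\lambda_{\max}(Q)$ and $\gamma_2>\lambda_{\max}(A^TA)$, and put $\tau=(1/\beta_2+\gamma_1+\gamma_2/\beta_1)^{-1}$. The modified ADM of [1] repeats the following steps.

*Step 1.* Set

$$x^{k+1}=P_K\Big[x^k-\tau\Big(Qx^k-A^T\lambda^k-\mu^k+\frac{A^T(Ax^k-b)}{\beta_1}+\frac{x^k-y^k}{\beta_2}\Big)\Big].$$

*Step 2.* Set $z^{k+1}=x^{k+1}-\beta_2(c+\mu^k)$ and $y^{k+1}=P_\Omega(z^{k+1})$.

*Step 3.* Set $\lambda^{k+1}=\lambda^k-(Ax^{k+1}-b)/\beta_1$.

*Step 4.* Set $\mu^{k+1}=\mu^k-(x^{k+1}-y^{k+1})/\beta_2$.

The solutions of (3) are the zeros of the KKT residual

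$$e(w)=\big(x-P_K[x-\tau(Qx-A^T\lambda-\mu)],\ \ y-P_\Omega[y-\beta_2(c+\mu)],\ \ Ax-b,\ \ x-y\big).$$

Comparing its components with Steps 1–4, and using the nonexpansiveness of the projections, gives

$$C^{-1}\|w^{k+1}-w^k\|\le\|e(w^k)\|\le C\|w^{k+1}-w^k\|. \tag{4}$$

*3.2. The Averaged Map.* A map $T$ is *averaged* if, for some $\theta\in(0,1]$ and with $F=I-T$,

$$\|Tv-Tv'\|^2+\theta\|Fv-Fv'\|^2\le\|v-v'\|^2 \tag{5}$$

for all $v,v'$ in its domain. For $v=(x,z,\lambda)$, let

$$\Psi(v)=\big(x,\ P_\Omega z,\ \lambda,\ (P_\Omega z-z)/\beta_2-c\big).$$

The map $\Psi$ is Lipschitz, and $z=y-\beta_2(c+\mu)$ gives an affine left inverse. Steps 2 and 4 show that $w^k=\Psi(v^k)$ for $k\ge1$, where $v^k=(x^k,z^k,\lambda^k)$. Let $Tv=(x^+,z^+,\lambda^+)$ be obtained by applying Steps 1–3 to $\Psi(v)$, and let

$$H=\gamma_1I-Q+(\gamma_2I-A^TA)/\beta_1\succ0.$$

The next lemma follows the classical argument of [3, 4].

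**Lemma 3.** *The map $T$ is semialgebraic and satisfies (5) with $\theta=1$ for the norm $\|v\|^2=x^THx+\|z\|^2/\beta_2+\beta_1\|\lambda\|^2$. Moreover, $\Psi$ maps the fixed points of $T$ onto the solutions of (3).*

*Proof.* Semialgebraicity follows from Lemma 1(a). Every solution of (3) lies in the range of $\Psi$, so the last assertion follows from (4).

Let $y=P_\Omega z$, so that $z^+=x^++z-y$. Step 1 says that $x^+\in K$, $\sigma^+\in K$ and $\langle\sigma^+,x^+\rangle=0$, where

$$\begin{aligned}\sigma^+&=Qx^++c-A^T\lambda^++(z^+-y)/\beta_2+H(x^+-x)\\&=Qx^+-A^T\lambda^+-\mu^++(y^+-y)/\beta_2+H(x^+-x).\end{aligned} \tag{6}$$

Let $\Delta$ denote differences between two inputs. We have $\langle\Delta\sigma^+,\Delta x^+\rangle\le0$ and $A\Delta x^+=\beta_1(\Delta\lambda-\Delta\lambda^+)$. Since $Q\succeq0$, it follows that

$$\langle\Delta x^+,H(\Delta x-\Delta x^+)\rangle+\beta_1\langle\Delta\lambda^+,\Delta\lambda-\Delta\lambda^+\rangle+\langle\Delta x^+,\Delta y-\Delta z^+\rangle/\beta_2\ge0.$$

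The last inner product equals $\langle\Delta z^+,\Delta z-\Delta z^+\rangle-\langle\Delta y,\Delta z-\Delta y\rangle$. Also $\langle\Delta y,\Delta z-\Delta y\rangle\ge0$, because $P_\Omega$ is a projection onto a convex set. Hence $\langle\Delta v^+,\Delta v-\Delta v^+\rangle\ge0$, which is (5) with $\theta=1$. □

## 4. The Convergence Result

Up to Theorem 8, the space $\mathbb R^d$ carries an arbitrary inner product, $W\subset\mathbb R^d$ is closed and semialgebraic, and $T:W\to W$ is any semialgebraic averaged map with a fixed point. Define the *dissipation* $D(v,v')=\langle Fv-Fv',v-v'\rangle$. Expanding (5) gives

$$\|Fv-Fv'\|^2\le2D(v,v'),\qquad \theta D(v,v')\le\|v-v'\|^2-\|Tv-Tv'\|^2. \tag{7}$$

Choose a fixed point $v^*$ and a radius $R\ge1$, and translate so that $v^*=0$. The constants in Lemmas 4–7 may depend on $T$, $v^*$ and $R$.

For an orbit $v^{k+1}=Tv^k$, put $s_k=\|v^k\|$ and $r_k=\|v^{k+1}-v^k\|$. Both sequences are nonincreasing, and

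$$r_k\le2s_k,\qquad s_{k+1}^2\le s_k^2-\theta r_k^2. \tag{8}$$

Thus the orbit has a cluster point, and this point is fixed. The distance to each fixed point is nonincreasing, so the orbit converges. For the same reason, if $v^*$ is its limit, then

$$s_k\le2\operatorname{dist}(v^k,\operatorname{Fix}T). \tag{9}$$

*4.1. Circulation and Dissipation.* For a triple $X=(v_0,v_1,v_2)\in W^3$, write $f_i=Fv_i$, with indices modulo 3. Its circulation and dissipation are

$$\Gamma(X)=\sum_i\langle f_i,v_i-v_{i+1}\rangle,\qquad D(X)=\sum_iD(v_i,v_{i+1}).$$

Direct expansion shows that

$$\begin{aligned}\Gamma(X)&=\langle f_1-f_0,v_1-v_2\rangle+\langle f_2-f_0,v_2-v_0\rangle\\&=D(v_0,v_1)+D(v_0,v_2)-\langle f_1-f_0,v_2-v_0\rangle,\end{aligned} \tag{10}$$

$$\sum_i\langle f_i-f_{i+1},v_i-v_0\rangle=D(X)-\Gamma(X). \tag{11}$$

Let $X'$ be a second triple, and put $\Delta v_i=v_i'-v_i$ and $\Delta f_i=f_i'-f_i$. Expanding $\sum_iD(v_i',v_{i+1})\ge0$ gives

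$$0\le D(X)+\sum_i\langle\Delta f_i,v_i-v_{i+1}\rangle+\sum_i\langle f_i-f_{i+1},\Delta v_i-\Delta v_0\rangle+\sum_i\|\Delta f_i\|\|\Delta v_i\|. \tag{12}$$

For $0<s\le R$ and $h,\rho>0$, say that $X$ has *type* $(s,h,\rho)$ if $\|v_i\|\le s$, $\|f_i\|\le h$ and $\|v_i-v_0\|\le\rho$ for all $i$. For $\varepsilon\in(0,1)$, call such a triple *$\varepsilon$-rotating* if $|\Gamma(X)|\ge\varepsilon\rho h$.

By the definition of $\Gamma$, (7) and (10), every triple of this type satisfies

$$|\Gamma(X)|\le\min\big\{6sh,\ 6\rho h,\ 3\rho\sqrt{2D(X)}\big\}.$$

Hence an $\varepsilon$-rotating triple satisfies

$$\rho\le6s/\varepsilon,\qquad \varepsilon^2h^2\le18D(X). \tag{13}$$

Let $\kappa_\varepsilon(s,h,\rho)$ be the supremum of $\rho^2h/D(X)$ over the $\varepsilon$-rotating triples of type $(s,h,\rho)$, and let it be zero if there are none.

The ratio $h/\rho$ plays the role of an angular velocity. The next two proofs use (12) to show that this ratio cannot change along a curve of rotating triples without dissipation.

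**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that $\kappa_\varepsilon(s,h,\rho)\le C_\varepsilon s$ for all $s\in(0,R]$ and $h,\rho>0$.*

*Proof.* Suppose not. By Lemma 1(b), there are semialgebraic functions $s,h,\rho,X$ of $t\in(0,1)$ such that $X$ is $\varepsilon$-rotating of type $(s,h,\rho)$ and

$$sD(X)<t\rho^2h. \tag{14}$$

Use the variable $\xi=t^{1/q}$ of Lemma 1(c). The bounded functions $v_i/s$, $f_i/h$ and $(v_i-v_0)/\rho$ are then analytic at $\xi=0$. Let $p_h$ and $p_\rho$ be the orders of $h$ and $\rho$ in $\xi$. By (13) and (14), $h/\rho\le108t/\varepsilon^3$. Therefore $p_h>p_\rho$.

Put $\delta=\pm\sqrt t\,\rho/s$, with sign opposite to that of $\Gamma(X)$. By (13), $\delta\to0$ as $\xi\to0$. Let $X'$ be the triple with parameter $(1+\delta)\xi$. As $\xi\to0$,

$$\Delta f_i=\delta\,(p_hf_i+o(h)),\qquad \Delta v_i-\Delta v_0=\delta\,(p_\rho(v_i-v_0)+o(\rho)),\qquad \Delta v_i=O(|\delta|s).$$

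By (14), $D(X)<\sqrt t\,|\delta|\rho h$. The last sum in (12) is $O(\delta^2sh)=O(\sqrt t\,|\delta|\rho h)$. Thus (11) and (12) give

$$0\le\delta(p_h-p_\rho)\Gamma(X)+o(|\delta|\rho h)\le\big(-(p_h-p_\rho)\varepsilon+o(1)\big)|\delta|\rho h,$$

which is a contradiction. □

An orbit may rotate at many different scales $\rho$. The same bound holds for the sum over all dyadic scales.

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all $s\in(0,R]$ and $h>0$,*

$$\sum_{\ell\ge1}\kappa_\varepsilon(s,h,2^\ell h)\le C_\varepsilon s. \tag{15}$$

*Proof.* Wherever $\kappa_{\varepsilon/2}(s,h,\rho)>0$, select semialgebraically an $(\varepsilon/2)$-rotating triple $X(s,h,\rho)$ of that type with $\rho^2h/D(X)\ge\kappa_{\varepsilon/2}(s,h,\rho)/2$. Fix $s$ and $h$, and consider the shape of this triple,

$$\Phi(\rho)=\Big(\frac{v_0}s,\frac{v_1-v_0}\rho,\frac{v_2-v_0}\rho,\frac{f_0}h,\frac{f_1}h,\frac{f_2}h\Big).$$

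In an orthonormal basis, its coordinates lie in $[-1,1]$. Apply Lemma 1(d) to these coordinates. The number of cut points is bounded independently of $s$ and $h$.

Let $\rho_\ell=2^\ell h$ and $I_\ell=[\rho_\ell,2\rho_\ell]$. We only need to consider those $\ell$ with $\kappa_\varepsilon(s,h,\rho_\ell)>0$. By (13), the corresponding $\rho_\ell$ have sum at most $12s/\varepsilon$. The definition of $\kappa$ gives

$$\kappa_{\varepsilon/2}(s,h,\rho)\ge\kappa_\varepsilon(s,h,\rho_\ell)\qquad(\rho\in I_\ell), \tag{16}$$

so $\Phi$ is defined on $I_\ell$. If $I_\ell$ contains no cut point, let $V_\ell$ be the total variation of $\Phi$ on $I_\ell$. Piecewise monotonicity gives $\sum V_\ell\le C_\varepsilon$.

It follows that only boundedly many $I_\ell$ contain a cut point or have $V_\ell>\varepsilon/256$. Lemma 4 bounds their contribution to (15).

For any other $\ell$, divide $I_\ell$ into $J=\lceil1+sV_\ell/\rho_\ell\rceil$ equal parts. On one of them the variation of $\Phi$ is at most $V_\ell/J$. The circulation is continuous and nonzero on $I_\ell$, so it has constant sign. Name the endpoints of this part $\rho$ and $\rho'$ so that $\delta=\rho'/\rho-1$ has the same sign, and let $X$ and $X'$ be their triples. Then $1/(2J)\le|\delta|\le1/J$, and

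$$\|\Delta f_i\|\le\frac{hV_\ell}J,\qquad \|\Delta v_i-\Delta v_0-\delta(v_i-v_0)\|\le\frac{2\rho_\ell V_\ell}J,\qquad \|\Delta v_i\|\le\frac{sV_\ell+3\rho_\ell}{J}\le3\rho_\ell.$$

Substituting these bounds in (12) and using (11), we get

$$\frac{\varepsilon\rho_\ell h}{4J}\le\delta\,\Gamma(X)\le2D(X)+\frac{32\rho_\ell hV_\ell}J.$$

Since $V_\ell\le\varepsilon/256$, this gives $D(X)\ge\varepsilon\rho_\ell h/(16J)$. By (16) and the choice of $X$,

$$\kappa_\varepsilon(s,h,\rho_\ell)\le\frac{2\rho^2h}{D(X)}\le\frac{128J\rho_\ell}\varepsilon\le\frac{128(sV_\ell+2\rho_\ell)}\varepsilon.$$

Summing over $\ell$ proves (15). □

*4.2. The Decay of the Residual.* We now apply Lemma 5 to triples taken from an orbit.

**Lemma 6.** *There is $C$ such that, for every orbit, every index $a$ with $s_a\le R$, and every $h>0$,*

$$\sum_{k\ge a,\ \ h/2<r_k\le h}r_k\le Cs_a. \tag{17}$$

*Proof.* It suffices to prove the following claim: if $r_a>0$, then $r_k\le r_a/2$ for some $k$ with $a\le k\le a+Cs_a/r_a$. Applying the claim at the first index of the sum gives (17).

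So let $s=s_a$ and $h=r_a$. The number $\varepsilon$ will be chosen at the end, depending only on $d$. Choose $L$ with $8s\le2^Lh<16s$. By (8), $L\ge2$.

Put $M_\ell=6\kappa_\varepsilon(s,h,2^\ell h)+2^\ell h$. Lemma 5 gives $\sum_{\ell=1}^LM_\ell\le C_\varepsilon s$. Every triple of type $(s,h,\rho)$ with $\rho=2^\ell h$ satisfies

$$|\langle f_1-f_0,v_2-v_0\rangle|\le|\Gamma(X)|+D(X)\le\varepsilon\rho h+M_\ell D(X)/\rho. \tag{18}$$

The first inequality follows from (10). The second is clear if $X$ is not $\varepsilon$-rotating. If it is, then $|\Gamma(X)|\le6\rho h\le6\kappa_\varepsilon(s,h,\rho)D(X)/\rho$.

For $k\ge a$, define the normalized mean steps

$$g_k(j)=\frac{v^k-v^{k+j}}{jh}=\frac1j\sum_{i=0}^{j-1}g_{k+i}(1),$$

which have norm at most 1. Writing $j=2^\ell$, define also

$$E(k)=\sum_{\ell=1}^L\frac{M_\ell}{j^3h^3}\sum_{i=0}^{j-1}\ \sum_{j'\in\{j/2,\,j\}}D\big((v^k,v^{k+i},v^{k+j'})\big).$$

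Each triple in this sum has type $(s,h,jh)$. Apply (18) to it, divide by $j'h^2$, and average over $0\le i<j''$. This gives

$$|\langle g_k(j'')-g_k(1),g_k(j')\rangle|\le2\varepsilon+4E(k)\qquad\big(j',j''\in\{j/2,j\}\big). \tag{19}$$

By (7), the dissipation of each pair telescopes in $k$:

$$\theta\sum_{k\ge a}D(v^{k+i},v^{k+i'})\le\|v^{a+i}-v^{a+i'}\|^2\le(i-i')^2h^2.$$

Consequently,

$$\sum_{k\ge a}E(k)\le\frac6{\theta h}\sum_{\ell=1}^LM_\ell\le C_\varepsilon s/h.$$

Now fix $k\ge a$ maximizing $\sum_{a\le k'<k}(E(k')-\varepsilon)$. The maximum exists and is nonnegative. Hence

$$k-a\le\frac{C_\varepsilon s}{\varepsilon h},\qquad \frac1i\sum_{k'=k}^{k+i-1}E(k')\le\varepsilon\quad\text{for all }i\ge1. \tag{20}$$

We show that $r_k\le h/2$.

Put $G_\ell=g_k(2^\ell)$ for $0\le\ell\le L$. Since $E(k)\le\varepsilon$, the four cases of (19) give $\|G_\ell-G_{\ell-1}\|^2\le24\varepsilon$. Thus

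$$\|G_\ell-G_{\ell-1}\|\le5\sqrt\varepsilon. \tag{21}$$

Let $i=2^{\ell'}<j=2^\ell$. For $k\le k'<k+i$, we have $\|g_{k'}(j)-g_k(j)\|\le2i/j$. Take (19) at $k'$ with $j'=j''=j$. Replace $g_{k'}(j)$ by $g_k(j)$, at a cost of at most $6i/j$, and average over $k'$. By (20),

$$|\langle G_{\ell'}-G_\ell,G_\ell\rangle|\le6\varepsilon+6\cdot2^{\ell'-\ell}.$$

Combining this with (21), we obtain for all $\ell'\le\ell$

$$\big|\langle G_{\ell'},G_\ell\rangle-\|G_\ell\|^2\big|\le\eta:=\sup_{q\ge0}\min\big\{5q\sqrt\varepsilon,\ 6\varepsilon+6\cdot2^{-q}\big\}. \tag{22}$$

Note that $\eta\to0$ as $\varepsilon\to0$. Let $\omega=1/(8(d+1))$, and choose $\varepsilon$ so that $10\sqrt\varepsilon\le\omega/2$ and $(4d+2)\eta<\omega/2$.

Suppose that $r_k>h/2$. Then $\|G_0\|^2>1/4$, while $\|G_L\|\le2s/(2^Lh)\le1/4$. By (21), consecutive values of $\|G_\ell\|^2$ differ by at most $\omega/2$.

Put $\ell_0=0$. For $1\le i\le d+1$, let $\ell_i$ be the first index with $\|G_{\ell_i}\|^2\le1/4-i\omega$. These indices increase strictly, and $\|G_{\ell_i}\|^2-\|G_{\ell_{i+1}}\|^2\ge\omega/2$.

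By (22), the Gram matrix of the vectors $G_{\ell_i}-G_{\ell_{i+1}}$, $0\le i\le d$, has diagonal entries at least $\omega/2-2\eta$. Its other entries have modulus at most $4\eta$. The matrix is therefore strictly diagonally dominant. This gives $d+1$ linearly independent vectors in $\mathbb R^d$, which is impossible. □

*4.3. The Exact Rates.* The next lemma shows that a step can point appreciably toward $v^*$ only if its length is close to one of finitely many powers of the distance.

**Lemma 7.** *There is a finite set $\mathcal P\subset\mathbb Q$, depending only on $T$, with the following property. Put*

$$\Lambda(s,h)=\min\Big\{\frac1s,\ \min_{p\in\mathcal P}\max\Big(\frac h{s^p},\frac{s^p}h\Big)\Big\},\qquad \chi(v)=\frac{\langle Fv,v\rangle}{\|Fv\|\|v\|}.$$

*Then there are $C,\zeta>0$ such that $\chi(v)\le C\Lambda(\|v\|,\|Fv\|)^{-\zeta}$ for all $v\in W$ with $\|v\|\le1$ and $Fv\ne0$.*

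*Proof.* Consider the set of all $(\bar v,\eta,s,h)$ such that $\bar v\in\operatorname{Fix}T$ and some $v\in W$ satisfies

$$\|v-\bar v\|=s,\qquad\|Fv\|=h,\qquad\langle Fv,v-\bar v\rangle\ge\eta sh.$$

By Lemma 1(a), membership in this set is determined by the signs of finitely many polynomials. Let $q\ge1$ bound their degrees, and take $\mathcal P=\{i/j: i,j\in\mathbb Z,\ |i|\le q,\ 1\le j\le q\}$.

For $B\ge1$, let $\psi(B)$ be the supremum of $\chi(v)$ over the points in the statement with $\Lambda(\|v\|,\|Fv\|)\ge B$, or zero if there are none. This function is bounded, nonincreasing and semialgebraic. By Lemma 1(c), it suffices to show that $\psi(B)\to0$ as $B\to\infty$.

Otherwise there are $\eta\in(0,1)$ and a sequence of points with $\chi\ge\eta$ whose pairs $(s,h)=(\|v\|,\|Fv\|)$ satisfy $\Lambda(s,h)\to\infty$. Fix $\bar v=v^*$ and this $\eta$ in the polynomials above.

Any two distinct monomials in $(s,h)$ of degree at most $q$ differ by a factor of at least $\Lambda(s,h)$. Along a subsequence, each nonzero polynomial therefore has one term that dominates all the others. Its sign is eventually unchanged when $s$ and $h$ are multiplied by fixed positive numbers.

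Put $B=5/\eta$, and choose $J$ so that among any $J+1$ unit vectors two are within $\eta/2$ of each other. Far enough along the subsequence, there are points $v_0,\dots,v_J\in W$ with

$$\|v_i\|=B^is,\qquad\|Fv_i\|=B^{-i}h,\qquad\chi(v_i)\ge\eta.$$

Take $i<j$ such that the directions of $v_i$ and $v_j$ are within $\eta/2$. Then $\langle Fv_i,v_j\rangle\ge B\eta sh/2$ and $\langle Fv_j,v_i\rangle\ge0$. Hence $D(v_i,v_j)\le2sh-\tfrac52sh<0$, contrary to (7). □

We can now prove the main theorem.

**Theorem 8.** *Let $W\subset\mathbb R^d$ be closed and semialgebraic, and let $T:W\to W$ be a semialgebraic averaged map with a fixed point.*

*(i) For every fixed point $\bar v$ and every $R>0$, there is $C$ such that*

$$\|T^{k+1}v-T^kv\|\le\frac{C\|v-\bar v\|}{k+1}\qquad(k\ge0,\ v\in W,\ \|v-\bar v\|\le R).$$

*(ii) There is a finite set $\mathcal A$ of positive rationals, depending only on $T$, such that each orbit $v^k$, with limit $v^*$, satisfies one of two alternatives. Either $\|v^{k+1}-v^*\|\le q\|v^k-v^*\|$ for some $q<1$ and all large $k$, or*

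$$\|v^k-v^*\|\asymp k^{-\alpha},\qquad\|v^{k+1}-v^k\|\asymp k^{-1-\alpha}\qquad\text{for some }\alpha\in\mathcal A. \tag{23}$$

*In both cases, with constants that depend on the orbit,*

$$\sum_{j\ge k}\|v^{j+1}-v^j\|=O(\|v^k-v^*\|),\qquad\|v^k-v^*\|=O(k\|v^{k+1}-v^k\|). \tag{24}$$

*Proof.* (i) Use $\bar v$ as the origin, and assume $r_k>0$. Each index $i\le k$ satisfies $2^{j-1}r_k<r_i\le2^jr_k$ for some $j\ge0$. By (17), at most $Cs_0/(2^{j-1}r_k)$ indices belong to a given $j$. Summing over $j$ gives $k+1\le4Cs_0/r_k$.

(ii) Use the limit as the origin. We may assume that $r_k>0$ for all $k$, and we consider only large indices. By (8), (9) and Lemma 1(e), there is $q_0$ such that

$$C^{-1}s_k^{q_0}\le r_k\le2s_k. \tag{25}$$

For $B\ge1$ and $p\in\mathcal P$, call an index $i$ *$p$-characteristic* if $s_i^p/B\le r_i\le Bs_i^p$. We first show that $B$ can be chosen so that the following holds.

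$(*)$ For every large $k$, some $i\ge k$ with $s_i>s_k/2$ is $p$-characteristic for some $p\in\mathcal P$.

Put $s=s_k$, $I=\{i\ge k:s_i>s/2\}$ and $\Lambda_i=\Lambda(s_i,r_i)$. Group the indices of $I$ according to $2^{j-1}<r_i\le2^j$, $j\in\mathbb Z$. By (25), there are $O(1+\log(1/s))$ groups. By (17), the $r_i$ in each group have sum at most $Cs$. In group $j$,

$$\Lambda_i^{-\zeta/2}\le Cs^{\zeta/2}+C\sum_{p\in\mathcal P}\min\big(2^j/s^p,\ s^p/2^j\big)^{\zeta/2}.$$

The sum of the right side over the groups is bounded independently of $s$. Therefore $\sum_{i\in I}\Lambda_i^{-\zeta/2}r_i\le Cs$.

Suppose that $s<1/B$ and that $I$ contains no characteristic index. Then $\Lambda_i>B$ on $I$. Since $s_{i+1}\ge\langle v^{i+1},v^i\rangle/s_i=s_i-\chi(v^i)r_i$, Lemma 7 gives

$$s/2\le\sum_{i\in I}(s_i-s_{i+1})\le C\sum_{i\in I}\Lambda_i^{-\zeta}r_i\le CB^{-\zeta/2}s.$$

Here $C$ does not depend on $B$. Fixing $B$ large enough makes this impossible and proves $(*)$.

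Let $p$ be the largest element of $\mathcal P$ that has infinitely many characteristic indices. By (8), $p\ge1$. All large characteristic indices have exponent at most $p$. So $(*)$ and the monotonicity of $r_k$ give

$$r_k\ge(s_k/2)^p/B\qquad\text{for all large }k. \tag{26}$$

If $p=1$, then (8) and (26) give the linear alternative.

Suppose that $p>1$, and take a large $p$-characteristic index $i$. The first index $k'$ with $s_{k'}\le s_i/2$ satisfies $s_{k'}\ge s_i/2-Bs_i^p\ge s_i/3$. By $(*)$, there is a $p'$-characteristic index $i'\ge k'$ with $s_{i'}>s_i/6$ and $p'\le p$. Then

$$s_{i'}^{p'}/B\le r_{i'}\le r_i\le6^pBs_{i'}^p.$$

Since $\mathcal P$ is finite and $s_{i'}$ is small, this forces $p'=p$. Moreover, $r_k\le6^pBs_k^p$ for $i\le k\le i'$. Repeating the argument from $i'$ and using (26), we obtain

$$r_k\asymp s_k^p. \tag{27}$$

Now $0\le s_k-s_{k+1}\le Cs_k^p$. Hence the increments of $s_k^{1-p}$ are bounded, and $s_k^{1-p}\le Ck$.

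Conversely, for small $\sigma$, the indices with $\sigma/2<s_i\le\sigma$ have $r_i$ comparable to $\sigma^p$. They fall into boundedly many groups of the form (17), so there are at most $C\sigma^{1-p}$ of them. Summing over the dyadic values of $\sigma$ down to $s_k$ gives $k\le Cs_k^{1-p}$.

Together with (27), this proves (23) with $\alpha=1/(p-1)$. We may take $\mathcal A=\{1/(p-1):p\in\mathcal P,\ p>1\}$. Each of the two alternatives implies (24). □

If an error bound $\operatorname{dist}(v,\operatorname{Fix}T)\le C\|Fv\|^\gamma$ with $\gamma\in(0,1)$ holds near the limit, then (9) and (23) give $\alpha\ge\gamma/(1-\gamma)$. This is twice the exponent of [14].

Proximal maps of semialgebraic closed proper convex functions are semialgebraic. Theorem 8 therefore also covers the Douglas–Rachford sequence that governs the classical ADM [3, 4], and the primal-dual hybrid gradient method under its strict stepsize condition [26]. In each case the data must be semialgebraic, the parameters fixed, the subproblems solved exactly, and a fixed point must exist. This includes all semidefinite programs that have a KKT point.

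We now return to problem (1).

**Theorem 9.** *Suppose that (3) has a solution, and put $\nu=2^{N+1}-2$. Let $w^k$ be generated by the method of Section 3.1, and let $w^*$ be its limit. Then either $w^k\to w^*$ R-linearly, or*

$$\|w^k-w^*\|\asymp k^{-\alpha},\qquad\|w^{k+1}-w^k\|\asymp\|e(w^k)\|\asymp k^{-1-\alpha}, \tag{28}$$

*where $\alpha\ge1/\nu$ belongs to a finite set of rationals that does not depend on $w^0$. In both cases the sequence has finite length, and*

$$\|w^k-w^*\|=O(k\|w^{k+1}-w^k\|),\qquad|f(x^k)-f(x^*)|=O(k^{-1-1/\nu}).$$

*Proof.* Lemma 3, (4) and Theorem 8 give everything except the bound $\alpha\ge1/\nu$ and the estimate for $f$.

Let $s_k$ and $r_k$ refer to the orbit $v^k$ and its limit. Write $w^+=w^{k+1}$, let $\Delta$ denote the difference between $w^+$ and $w^*$, and put $\sigma^*=Qx^*-A^T\lambda^*-\mu^*$. By (6) and Steps 3 and 4,

$$\sigma^+=Qx^+-A^T\lambda^+-\mu^++O(r_k),\qquad A\Delta x=O(r_k),\qquad\Delta x-\Delta y=O(r_k). \tag{29}$$

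Taking the inner product of $\sigma^+-\sigma^*$ with $\Delta x$ gives

$$\langle\Delta x,Q\Delta x\rangle+\langle\sigma^*,x^+\rangle+\langle\sigma^+,x^*\rangle+\langle c+\mu^*,\Delta y\rangle+\langle c+\mu^+,-\Delta y\rangle=O(r_ks_k). \tag{30}$$

All five terms on the left are nonnegative.

Put $\sigma(\lambda,\mu)=Qx^*-A^T\lambda-\mu$, and define

$$\begin{aligned}S_P&=\{x\in K\cap\Omega: Ax=b,\ Qx=Qx^*,\ \langle\sigma^*,x\rangle=0,\ \langle c+\mu^*,x-y^*\rangle=0\},\\S_D&=\{(\lambda,\mu):\sigma(\lambda,\mu)\in K,\ \langle\sigma(\lambda,\mu),x^*\rangle=0,\ -(c+\mu)\in\mathcal N_\Omega(y^*)\}.\end{aligned}$$

For $x\in S_P$ and $(\lambda,\mu)\in S_D$, both $(x,x,\lambda^*,\mu^*)$ and $(x^*,y^*,\lambda,\mu)$ solve (3). Hence so does $(x,x,\lambda,\mu)$.

Both sets have the form of Lemma 2. Since $\Omega$ is polyhedral, $\mathcal N_\Omega(y^+)\subset\mathcal N_\Omega(y^*)$ for large $k$. By (29), (30) and $r_k\le2s_k$, the points $x^+$ and $(\lambda^+,\mu^+)$ violate the constraints of $S_P$ and $S_D$ by $O(\sqrt{r_ks_k})$. Hoffman's bound, Lemma 2 and (9) now give

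$$s_{k+1}\le C(r_ks_k)^{2^{-N-1}}. \tag{31}$$

In case (28), this means $2^{N+1}\alpha\ge1+2\alpha$, that is, $\alpha\ge1/\nu$.

Finally, convexity gives

$$\langle Qx^*+c,\Delta x\rangle\le f(x^+)-f(x^*)\le\langle Qx^++c,\Delta x\rangle.$$

By (29), the lower bound equals $\langle\sigma^*,x^+\rangle+\langle c+\mu^*,\Delta y\rangle+O(r_k)$. The upper bound equals $-\langle\sigma^+,x^*\rangle+\langle c+\mu^+,\Delta y\rangle+O(r_k)$. Both are $O(r_k)$ by (30), and $r_k=O(k^{-1-1/\nu})$. □

## 5. Worst-Case Examples

We now show that the exponent in Theorem 9 cannot be improved. The test problems use a chain of cones, like the examples for error bounds in [23, 27]. They are built as follows.

1. Take $N$ cones of dimension 3. After an orthogonal change of coordinates, the $i$th cone is $\{(\xi_i,\eta_i,t_i):2\xi_i\eta_i\ge t_i^2,\ \xi_i\ge0,\ \eta_i\ge0\}$.

2. Put $t_0=0$ and, up to an additive constant,
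$$f=\frac12\sum_{i=1}^N\big[(\xi_i-1)^2+(\eta_i-t_{i-1})^2\big].$$
Its unique minimizer $x^*$ on $K$ has $\xi_i=1$ and $\eta_i=t_i=0$.

3. Take $A=0$, $b=0$, and $\Omega=[-2,2]^{3N}$ in the original coordinates. The Slater condition holds.

4. Choose $x^0=y^0\in K$ with $\|x^0-x^*\|\le1$ and $t_N^0\ne0$. Take $\mu^0=-c$ and any $\lambda^0$.

**Theorem 10.** *For these problems and initial points, and for all parameters allowed in Section 3.1, (28) holds with $\alpha=1/(2^{N+1}-2)$.*

*Proof.* The map $x\mapsto P_K[x-\tau\nabla f(x)]$ is nonexpansive and fixes $x^*$. By induction, $x^k$ is an orbit of this map, it stays in $\Omega$, and $y^k=x^k$ and $\mu^k=-c$.

Let $k$ be large, put $r=\|x^{k+1}-x^k\|$, and evaluate all coordinates at $x^{k+1}$. Then $\xi_i\ge1/2$. The vector

$$\sigma^+=\nabla f(x^k)+(x^{k+1}-x^k)/\tau=\nabla f(x^{k+1})+O(r)$$

lies in $K$ and is orthogonal to $x^{k+1}$. Its blocks are therefore $\pi_i(\eta_i,\xi_i,-t_i)$, where $\pi_i\ge0$, and $\pi_i=0$ unless $2\xi_i\eta_i=t_i^2$. Comparing components gives

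$$\eta_i-t_{i-1}=\pi_i\xi_i+O(r),\qquad \eta_{i+1}-t_i=\pi_it_i+O(r)\quad(i<N), \tag{32}$$

$$t_N^k=(1+\tau\pi_N)\,t_N^{k+1}. \tag{33}$$

By (32), $\pi_{i+1}\le C(\pi_i|t_i|+r)$. If some $\pi_i$ is zero, it follows that $\pi_N=O(r)$.

Otherwise $\eta_i=t_i^2/(2\xi_i)$ for all $i$. Then (32) gives $\pi_1\le C(t_1^2+r)$ and $(1+\pi_i)|t_i|\le t_{i+1}^2+Cr$ for $i<N$. Thus $|t_i|\le C(|t_N|^{2^{N-i}}+r)$. Since $2^N+2^{N-1}+\dots+2=\nu$, we obtain in both cases

$$\pi_N\le C(|t_N|^\nu+r). \tag{34}$$

The coordinate $t_N^k$ never vanishes. To see this, note that the gradient step does not change it, and that the projection multiplies it by a positive number unless the whole last block is sent to zero. The latter would require that block, before projection, to lie in the polar cone. It is within distance 1 of the unit vector $(1,0,0)$, and the only such point of the polar cone is $0$, whose $t$-coordinate vanishes.

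Since $t_N^k\to0$, (33) shows that the sum of $\pi_N$ over all iterations diverges. The steps $r$ are summable by Theorem 9, so (34) gives $\sum_k|t_N^k|^\nu=\infty$. This excludes both linear convergence and $\alpha>1/\nu$. Theorem 9 leaves only $\alpha=1/\nu$. □

Table 1 lists the resulting orders. The last two columns give the bounds obtained by the usual argument [5, 14], which combines the same error bound (31) with (8) alone.

TABLE 1: Worst-case orders for problems with $N$ cones and a KKT point.

| $N$ | Exact error | Exact residual | Usual error bound | Usual residual bound |
|---|---|---|---|---|
| 1 | $k^{-1/2}$ | $k^{-3/2}$ | $k^{-1/4}$ | $k^{-3/4}$ |
| 2 | $k^{-1/6}$ | $k^{-7/6}$ | $k^{-1/12}$ | $k^{-7/12}$ |
| 3 | $k^{-1/14}$ | $k^{-15/14}$ | $k^{-1/28}$ | $k^{-15/28}$ |

## 6. Conclusion

A finite-dimensional semialgebraic averaged iteration with a fixed point converges either linearly or at an exact rational power rate, and it has finite length. On each fixed instance, its residual is therefore $o(1/k)$ without any acceleration. The constants depend on the instance, so this is consistent with the lower bounds in [6, 7].

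For CQSOCP problems with bounded constraints and a KKT point, the ADM of Mu and Zhang has error $O(k^{-1/(2^{N+1}-2)})$, whatever the cone dimensions and the numbers of equations and bounds. This exponent is sharp for every $N$. The difference of successive iterates, which their stopping rule tests, underestimates the error by a factor of order at most $k$, and of order exactly $k$ whenever convergence is not linear.

The proofs do not give explicit constants. They also leave open the case of data that are not semialgebraic, such as the exponential cone.
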